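# Multilevel Facility Location: Distributed Inapproximability

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Moscibroda and Wattenhofer approximated non-metric facility location in a constant number of rounds, and proposed this as a step towards more general linear programs. We show that their trade-off fails as badly as possible for multilevel facility location, where their complete bipartite network is stacked a constant number of times. Let $N$ be the number of nodes, and let every link carry $O(\log N)$ bits per round. For every $\varepsilon>0$ there is a $\delta>0$ such that a randomized $N^\delta$-approximation for non-metric costs needs $\Omega(N^{1-\varepsilon})$ rounds with four levels and $\Omega(N^{2-\varepsilon})$ rounds with six. Up to $\varepsilon$, these are the times needed to collect the whole instance at one node. For algorithms restricted to broadcasts, three levels already force $\Omega(N^{1/2-\varepsilon})$ rounds. The bounds are unconditional, and they also apply to estimating the value of the forest LP relaxation. They do not cover one or two levels.

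**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Theory

**Keywords:** facility location, distributed approximation, lower bounds, linear programming

## 1. INTRODUCTION

For covering and packing programs, a little communication already buys a non-trivial approximation, and more communication buys a better one. Moscibroda and Wattenhofer [16] found the same behavior in the *facility location* problem, whose linear program has negative coefficients. Their algorithm runs on the complete bipartite network between $m$ facilities and $n$ clients. In $O(k)$ rounds it achieves the ratio $O(\sqrt k\,(m\rho)^{1/\sqrt k}\log(m+n))$, where $\rho$ depends on the costs. For polynomially bounded costs, every ratio $N^\delta$ with $N=m+n$ and fixed $\delta>0$ is therefore available in constant time. They expressed the hope that this would help in understanding more general linear programs.

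We ask how far the result extends. The natural test case is *multilevel* facility location, in which each client is served by a route through one open facility on each of $L$ levels. A hierarchy of caches is a typical example. The problem has a relaxation with the same two kinds of constraints as in [16]: every client must be served, and only open facilities may serve it. For constant $L$ it has a polylogarithmic approximation in polynomial time [11]. With unbounded messages it can be solved exactly in $O(L)$ rounds. One would therefore expect a trade-off like that of [16], with exponents depending on $L$.

We prove that there is no such trade-off. For every $\varepsilon\in(0,1/2)$ there is a $\delta=\Omega(\varepsilon/\log(1/\varepsilon))$ for which an $N^\delta$-approximation of the non-metric problem, with $O(\log N)$-bit messages, has the following worst-case complexity.

| Levels | Communication | Rounds necessary | Rounds sufficient for an exact solution |
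|---|---|---|---|
| 3 | one broadcast per node and round | $\Omega(N^{1/2-\varepsilon})$ | $O(N)$ |
| 4 | separate messages on all links | $\Omega(N^{1-\varepsilon})$ | $O(N)$ |
| 6 | separate messages on all links | $\Omega(N^{2-\varepsilon})$ | $O(N^2)$ |

The last two rows use the communication rule of [16], on networks whose middle levels are small. The first row concerns a class of algorithms that contains the algorithm of [16]. The six-level bound also gives an $\Omega(N^{2-\varepsilon})$ bound for approximating directed Steiner trees within $N^\delta$.

Small middle levels alone do not explain the hardness. If only one level has opening costs, an $O(\log^2N)$-approximation takes polylogarithmically many rounds, whatever the sizes of the levels. Our three- and four-level instances have opening costs on exactly two levels.

The main tool is a family of partitions that lets a cheap solution certify that two long names are equal. The parts of the network that hold the names are joined by very few links, and unequal names raise the cost by a polynomial factor. Nesting two such tests gives the near-quadratic bound.

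Section 2 reviews earlier work and Section 3 defines the model. Sections 4 and 5 present and analyze the partitions and the four-level instance. Sections 6 and 7 treat six and three levels. Section 8 gives the algorithm for a single level with opening costs, and Section 9 lists open questions.

## 2. RELATED WORK

Distributed facility location after [16] has mostly concerned one level with metric costs. Pandit and Pemmaraju [18] obtained a constant ratio in logarithmic time, and Hegeman and Pemmaraju [13] did so in sublogarithmic time. Among other programs beyond covering and packing, mixed packing-covering LPs can be approximated in polylogarithmic time with small messages [4].

The multilevel problem is classical in the centralized setting. Aardal, Chudak and Shmoys [1] gave a 3-approximation for metric costs, and Fleischer et al. [11] treated non-metric costs. We use the forest relaxation of Byrka and Rybicki [5]. We know of no published distributed lower bound specific to this problem.

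The closest lower bounds concern network design. Bachrach et al. [2] proved a near-quadratic bound for *exact* Steiner trees, and near-linear bounds for *logarithmic* approximation of Steiner tree variants, including the directed one. The gap in Nisan's two-party bound for set cover [17] is also logarithmic. For polynomial ratios, the bounds of Das Sarma et al. [9] for global network problems and of Censor-Hillel and Dory [6] for directed spanners do not exceed $\sqrt N$. We obtain a polynomial ratio and a near-quadratic number of rounds together, at constant depth. A recent preprint [22] proves unconditional bounds for Steiner problems in other models, namely linear formulations and monotone real circuits.

Several ingredients are borrowed. Simulating a network across a cut goes back to Peleg and Rubinovich [19]. Near-quadratic bounds that compare two pairs of indices across a small cut are due to Censor-Hillel, Khoury and Paz [7], and codes were used to create gaps in [2].

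Our cost argument assigns to each top facility a small set of clients that contains almost everything the facilities below it can serve. This idea comes from the integrality gap examples of Zosin and Khuller [21] and of Li and Laekhanukit [15, Lemma 3.1]. In those examples the middle level is at least as large as the top level, so there is no small cut. In our partitions, the size of the middle level is an arbitrarily small power of the size of the top level. Each top facility also keeps one cheap solution that the inputs can switch on or off.

## 3. MODEL

An $L$-level instance has a set $V_0=C$ of $n$ clients and sets $V_1,\dots,V_L$ of facilities, with $N$ nodes in total. Throughout, $L$ is constant. Facility $i$ has an opening cost $f_i$. Any two nodes on consecutive levels are joined by a *link*, which has a connection cost. All costs are non-negative integers bounded by a polynomial in $N$. They need not form a metric.

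A *chain* is a sequence $P=(i_s,\dots,i_L)$ with $s\ge1$ and $i_r\in V_r$. We write $f(P)=f_{i_s}$. A *route* is a chain with $s=1$, and $c(j,R)$ is the total cost of the $L$ links from client $j$ along route $R$. A solution opens some facilities and assigns to every client a route of open facilities. It pays the opening costs plus $c(j,R)$ for every client. The minimum cost is $OPT$.

Write $R\succeq P$ if the route $R$ ends with the chain $P$, allowing $R=P$. The forest relaxation is

$$
\begin{aligned}
\min\quad&\sum_P f(P)\,y_P+\sum_{j,R}c(j,R)\,x_{jR}\\
&\sum_R x_{jR}\ge1&&\forall j\in C,\\
&y_P-\sum_{R\succeq P}x_{jR}\ge0&&\forall j\in C,\ \forall P,\\
&x,y\ge0 .
\end{aligned}
$$

Let $LP$ denote its value. For $L=1$ this is the program of [16]. Some optimal solution forwards all clients of a facility to the same next facility, so that each open facility begins only one used chain. Hence $LP\le OPT$. The version in [5] has further valid constraints, so its value lies between $LP$ and $OPT$.

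Initially, a node knows its opening cost, the costs of its links, and the identifiers on every level. Rounds are synchronous, local computation is free, and randomness may be shared. We consider two forms of communication.

- In the *unicast model*, a node may send a different $O(\log N)$-bit message over each of its links in every round. For $L=1$ this is the model of [16].
- In the *broadcast model*, a node sends one $O(\log N)$-bit message per round, and all $N$ nodes receive it.

An *$\alpha$-estimator* is an algorithm in which a designated client outputs a number $E$ such that $LP\le E\le\alpha\cdot OPT$ with probability at least $2/3$. An $\alpha$-approximation of the value $LP$ or of the value $OPT$ is an $\alpha$-estimator. So is an algorithm that opens an $\alpha$-approximate set of facilities, after $O(L)$ more rounds: the nodes compute cheapest open routes level by level and add up the costs. It therefore suffices to prove lower bounds for estimators.

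We use two results on set disjointness over a universe of size $\nu$. Both allow shared randomness and error probability $1/3$.

**Fact 3.1** ([14, 20]). *Two players holding sets $A$ and $B$ need $\Omega(\nu)$ bits of communication to decide whether $A\cap B=\emptyset$.*

**Fact 3.2** ([12]). *Let $t\ge2$ players hold one set each. Suppose the sets are either pairwise disjoint, or have one common element and are otherwise pairwise disjoint. Distinguishing the two cases requires writing $\Omega(\nu/t)$ bits in total on a shared blackboard.*

## 4. CONSTRUCTION

Fix $\varepsilon\in(0,1/2)$. Let $h\ge2$ be the smallest integer with
$$\eta:=\frac{8\ln(2h^2)}{h}\le\frac{\varepsilon}{10},$$
and put $\delta=1/(40h)$. Then $\delta=\Omega(\varepsilon/\log(1/\varepsilon))$. From now on, hidden constants may depend on $\varepsilon$. For a growing integer $D$, let
$$
q=\lceil e^{hD/8}\rceil,\qquad b=h^D,\qquad w=(2h)^D,\qquad M=bw,\qquad \Gamma=\lfloor e^{D/128}\rfloor .
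$$
The number of names will be $q$, and the cost gap will be about $\Gamma$. These parameters satisfy
$$
b,\,w,\,\Gamma\le M\le q^{\eta}\qquad\text{and}\qquad \Gamma=\Theta\big(q^{1/(16h)}\big).\tag{1}
$$

**Words.** A *word* is a function $a:[D]\times[h]\to\{0,1\}$. Let $W$ be a set of $q$ words with pairwise Hamming distance at least $hD/4$. Lemma 5.1 shows that it exists. A *symbol* is an element of $\Sigma=[h]\times\{0,1\}$. The symbol $(p,\sigma)$ *matches $a$ at $d$* if $a(d,p)=\sigma$. Exactly $h$ of the $2h$ symbols do so.

**Relays.** Let $U=\Sigma^D$, so that $|U|=w$. For a word $a$, let $U_a$ consist of all $u\in U$ such that $u_d$ matches $a$ at $d$ for every $d\in[D]$. Thus $|U_a|=b$.

**Blocks.** Let $J=(\Sigma\times[h])^D$, so that $|J|=M$. In coordinate $d$, a point $j\in J$ has a *preferred symbol* $\tau_d$ and a *fallback position* $p_d$. Define $\varphi_a:J\to U_a$ by
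$$
\varphi_a(j)_d=\begin{cases}\tau_d&\text{if $\tau_d$ matches $a$ at $d$,}\\ (p_d,\,a(d,p_d))&\text{otherwise.}\end{cases}
$$
The *blocks* of $a$ are the sets $Y_{a,u}=\varphi_a^{-1}(u)$ for $u\in U_a$.

**Cores.** Let $T_a(j)$ be the number of coordinates $d$ in which $\tau_d$ matches $a$ at $d$. The *core* of $a$ is
$$K_a=\{j\in J: T_a(j)\ge 9D/16\}.$$

There are far fewer relays than words, so many words share a relay. A word $a$ thus reaches, through its relays, many blocks of other words. We will show that these blocks are nearly useless to $a$, because each lies almost entirely inside the small set $K_a$.

In all our instances, a link is either *cheap*, with cost $0$, or *expensive*, with cost $\Gamma$. Links that are not listed are expensive. For $A,B\subseteq W$, the four-level instance $I_4(A,B)$ is the following.

| Level | Nodes | Opening cost | Cheap links to the level below |
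|---|---|---|---|
| 4 | $a\in W$ | $M$ | to $u$, if $a\in A$ and $u\in U_a$ |
| 3 | $u\in U$ | $0$ | to its copy $u$ |
| 2 | $u\in U$ | $0$ | to $(a,u)$, if $a\in B$ |
| 1 | $(a,u)$ with $a\in W$, $u\in U_a$ | $w$ | to $j$, if $j\in Y_{a,u}$ |
| 0 | $j\in J$ | | |

## 5. ANALYSIS

We use Hoeffding's inequality in the following form. A sum of $r$ independent $0/1$ variables deviates from its mean by at least $\lambda$, in a given direction, with probability at most $e^{-2\lambda^2/r}$.

**Lemma 5.1.** *There are $q$ words with pairwise distance at least $hD/4$.*

*Proof.* By Hoeffding's inequality, at most an $e^{-hD/8}$ fraction of all words lie at distance less than $hD/4$ from a given word. A maximal set with the required distance therefore has at least $e^{hD/8}$ elements. □

**Lemma 5.2.** *For every word $a$, the blocks $Y_{a,u}$ partition $J$ into $b$ sets of size $w$.*

*Proof.* The blocks are the preimages under $\varphi_a$, and each is a product set over the coordinates. Let $u_d=(p,a(d,p))$. Two kinds of pairs $(\tau_d,p_d)$ are mapped to $u_d$:

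1. the $h$ pairs with $\tau_d=u_d$ and arbitrary $p_d$;
2. the $h$ pairs with $p_d=p$ in which $\tau_d$ does not match $a$ at $d$.

Hence $|Y_{a,u}|=(2h)^D=w$. □

The next lemma is the key property of the construction.

**Lemma 5.3.** *For every $a\in W$, we have $|K_a|\le M/\Gamma$. For distinct $a,a'\in W$ and every $u\in U_a\cap U_{a'}$, we have*
$$|Y_{a',u}\setminus K_a|\le w/\Gamma .$$

*Proof.* For uniform $j\in J$, the count $T_a(j)$ is a sum of $D$ independent fair bits. It reaches $9D/16$ with probability at most $e^{-2(D/16)^2/D}=e^{-D/128}\le1/\Gamma$. This proves the first claim.

Now let $j$ be uniform in $Y_{a',u}$. Its coordinates are independent, and the proof of Lemma 5.2 describes their distribution. With probability $1/2$ we have $\tau_d=u_d$, which matches $a$ at $d$ because $u\in U_a$. Otherwise $\tau_d=(p,1-a'(d,p))$ for a uniform $p\in[h]$. This symbol matches $a$ at $d$ exactly when $a(d,p)\ne a'(d,p)$. Summing over $d$ gives
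$$
\mathbb E[T_a(j)]=\frac D2+\frac{\operatorname{dist}(a,a')}{2h}\ge\frac{10D}{16}.
$$
Thus $j\notin K_a$ requires a deviation of at least $D/16$ below the mean. This has probability at most $e^{-D/128}\le1/\Gamma$. □

To bound the relaxation from below, we let each chain account for a set of clients that is small compared with its opening cost.

**Lemma 5.4.** *Consider an instance with link costs in $\{0,\Gamma\}$, and let $\kappa\ge1$. Suppose every chain $P$ is given a set $Q(P)\subseteq C$ such that*

1. *$|Q(P)|\le\kappa f(P)/\Gamma$, and*
2. *whenever $c(j,R)=0$, there is a chain $P$ with $R\succeq P$ and $j\in Q(P)$.*

*Then $LP\ge\Gamma n/\kappa$.*

*Proof.* Every feasible solution $(x,y)$ satisfies
$$
\begin{aligned}
n\le\sum_{j,R}x_{jR}
&\le\sum_{j,R:\;c(j,R)\ge\Gamma}x_{jR}+\sum_P\sum_{j\in Q(P)}\sum_{R\succeq P}x_{jR}\\
&\le\frac1\Gamma\sum_{j,R}c(j,R)\,x_{jR}+\sum_P|Q(P)|\,y_P .
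\end{aligned}
$$
The last expression is at most $\kappa/\Gamma$ times the objective value. □

When we apply this lemma, $Q(P)$ is empty unless stated otherwise. A chain is *cheap* if all links inside it are cheap.

**Lemma 5.5.** *In $I_4(A,B)$, if $A\cap B\ne\emptyset$ then $OPT\le2n$. If $A\cap B=\emptyset$ then $LP\ge\Gamma n$.*

*Proof.* Here $n=M$. Suppose $a\in A\cap B$. Open $a$, all of levels 2 and 3, and the facilities $(a,u)$ for $u\in U_a$. Client $j$ connects at no cost through $u=\varphi_a(j)$. The total cost is $M+bw=2n$.

Suppose $A\cap B=\emptyset$. A cheap route has the form $R=((a',u),u,u,a)$ with $a\in A$, $a'\in B$ and $u\in U_a\cap U_{a'}$. In particular, $a\ne a'$. Set
$$Q((a))=K_a\qquad\text{and}\qquad Q(R)=Y_{a',u}\setminus K_a .$$
By Lemma 5.3, these sets satisfy the first condition of Lemma 5.4 with $\kappa=1$. If $c(j,R)=0$, then $j\in Y_{a',u}$, so $j$ lies in one of the two sets. This is the second condition. □

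**Theorem 5.6.** *In the unicast model with $L=4$, every $N^\delta$-estimator needs $\Omega(N^{1-\varepsilon})$ rounds, even if only two levels have non-zero opening costs.*

*Proof.* The instance has $q+2w+qb+M=O(qM)$ nodes. Given a large $N$, choose the largest $D$ for which it has at most $N$ nodes. Pad the top level with facilities whose links are all expensive. No cheap route uses them, so Lemma 5.5 still holds. Increasing $D$ by one changes $q$ and $M$ by constant factors, so $N=O(qM)=O(q^{1+\eta})$.

In particular $N=O(q^2)$. By (1), this gives $\Gamma=\Omega(N^{1/(32h)})$, and hence, for large $N$,
$$N^\delta<\Gamma/4.\tag{2}$$
By Lemma 5.5, the output of an $N^\delta$-estimator therefore decides whether $A$ and $B$ intersect.

The player holding $A$ simulates levels 3 and 4. The player holding $B$ simulates levels 0, 1 and 2. Each player knows the inputs of the nodes that it simulates. Only messages on the $w^2\le M^2$ links between levels 2 and 3 must be exchanged. By Fact 3.1, the number of rounds is
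$$
\Omega\!\left(\frac{q}{M^2\log N}\right)=\Omega\!\left(\frac{N^{(1-2\eta)/(1+\eta)}}{\log N}\right)=\Omega(N^{1-\varepsilon}).\qquad\square
$$

The exponent $1$ is optimal for four levels. Every link has an endpoint on level 1 or level 3, and all these endpoints are adjacent to any fixed node on level 2. That node can collect the instance, solve it, and distribute the answer in $O(N)$ rounds.

## 6. SIX LEVELS

The instance $I_4$ stores one input bit per word. To store one bit per *pair* of words, we place a second equality test inside the first. The outer test compares words $a,a'$ through a relay $u$. The inner test compares words $z,z'$ through a relay $v$.

For $A,B\subseteq W\times W$, define $I_6(A,B)$ as follows. Here $a,z\in W$, $u,v\in U$ and $j,j'\in J$.

| Level | Nodes | Opening cost | Cheap links to the level below |
|---|---|---|---|
| 6 | $a$ | $M^2$ | to $(z,u)$, if $(a,z)\in A$ and $u\in U_a$ |
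| 5 | $(z,u)$ | $wM$ | to $(u,v)$, if $v\in U_z$ |
| 4 | $(u,v)$ | $0$ | to its copy $(u,v)$ |
| 3 | $(u,v)$ | $0$ | to every node $(z,u,v)$ |
| 2 | $(z,u,v)$ with $v\in U_z$ | $w^2$ | to $(a,u,j')$, if $(a,z)\in B$ and $j'\in Y_{z,v}$ |
| 1 | $(a,u,j')$ with $u\in U_a$ | $w$ | to $(j,j')$, if $j\in Y_{a,u}$ |
| 0 | $(j,j')$ | | |

**Lemma 6.1.** *In $I_6(A,B)$, if $A\cap B\ne\emptyset$ then $OPT\le4n$. If $A\cap B=\emptyset$ then $LP\ge\Gamma n$.*

*Proof.* Here $n=M^2$. Suppose $(a,z)\in A\cap B$. Open $a$ and all of levels 3 and 4. For all $u\in U_a$, $v\in U_z$ and $j'\in J$, also open $(z,u)$, $(z,u,v)$ and $(a,u,j')$. Client $(j,j')$ connects at no cost through $u=\varphi_a(j)$ and $v=\varphi_z(j')$. The total cost is
$$M^2+b\cdot wM+b^2\cdot w^2+bM\cdot w=4n .$$

Suppose $A\cap B=\emptyset$. A cheap route has the form
$$R=\big((a',u,j'),\ (z',u,v),\ (u,v),\ (u,v),\ (z,u),\ a\big),$$
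where $(a,z)\in A$, $(a',z')\in B$, $u\in U_a\cap U_{a'}$ and $v\in U_z\cap U_{z'}$. Shorter cheap chains have the form of its final segments. We assign sets to cheap chains as follows. Each set depends only on the nodes of its chain, and the size bounds follow from Lemmas 5.2 and 5.3.

| First node of $P$ | $Q(P)$ | Size at most |
|---|---|---|
| $a$ | $K_a\times J$ | $M^2/\Gamma$ |
| $(z,u)$ | $Y_{a,u}\times K_z$ | $wM/\Gamma$ |
| $(z',u,v)$ with $z'\ne z$ | $Y_{a,u}\times(Y_{z',v}\setminus K_z)$ | $w^2/\Gamma$ |
| $(a',u,j')$ with $a'\ne a$ | $(Y_{a',u}\setminus K_a)\times\{j'\}$ | $w/\Gamma$ |

Thus $|Q(P)|\le f(P)/\Gamma$ for all $P$.

Let client $(j,j')$ connect along $R$ at no cost. Then $j\in Y_{a',u}$ and $j'\in Y_{z',v}$. There are two cases.

1. If $a'\ne a$, the client lies in the first set when $j\in K_a$, and in the fourth set otherwise.
2. If $a'=a$, then $z'\ne z$ because $A$ and $B$ are disjoint. Also $j\in Y_{a,u}$. The client lies in the second set when $j'\in K_z$, and in the third set otherwise.

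Lemma 5.4 now applies with $\kappa=1$. □

**Theorem 6.2.** *In the unicast model with $L=6$, every $N^\delta$-estimator needs $\Omega(N^{2-\varepsilon})$ rounds.*

*Proof.* The instance has $O(qM^2)$ nodes. Choose $D$ and pad as in Theorem 5.6. Then $N=O(q^{1+2\eta})=O(q^2)$, so (2) holds. By Lemma 6.1, the estimator decides disjointness over a universe of size $q^2$.

The set $A$ affects only links between levels 5 and 6, and $B$ affects only links between levels 1 and 2. One player simulates levels 4 to 6, and the other simulates levels 0 to 3. The cut has $w^4\le M^4$ links. By Fact 3.1, the number of rounds is
$$
\Omega\!\left(\frac{q^2}{M^4\log N}\right)=\Omega\!\left(\frac{N^{(2-4\eta)/(1+2\eta)}}{\log N}\right)=\Omega\!\left(\frac{N^{2-8\eta}}{\log N}\right)=\Omega(N^{2-\varepsilon}).\qquad\square
$$

The theorem extends to every constant $L>6$ by adding top levels that consist of one free facility with cheap links. The exponent $2$ is optimal, since all $O(N^2)$ costs can be pipelined to one node in $O(N^2)$ rounds.

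**Corollary 6.3.** *Suppose every arc of a weighted $N$-node digraph carries $O(\log N)$ bits per round in both directions. Computing an $N^\delta$-approximate directed Steiner tree with probability $2/3$ needs $\Omega(N^{2-\varepsilon})$ rounds, even on acyclic digraphs of depth seven.*

*Proof.* Direct the links of $I_6(A,B)$ downwards. Add a root with a cheap arc to every node of level 6, and make the clients terminals. Give a cheap arc the opening cost of its head, which is zero for a client. Give an expensive arc the weight $\Gamma n$.

If $A$ and $B$ intersect, the solution in Lemma 6.1 yields a tree of weight at most $4n$. Suppose they are disjoint. A tree with an expensive arc weighs at least $\Gamma n$. A tree without one yields a facility location solution of the same cost, so it also weighs at least $\Gamma n$.

The weight of a tree can be summed in a constant number of rounds. The proof of Theorem 6.2 applies, with the root simulated by the player holding $A$. □

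## 7. BROADCAST ALGORITHMS

Once both ends of each link know its cost, the algorithm of [16] needs only broadcasts. A client sends the same status to every facility. A facility sends the same update to all its tight clients, and each client can determine whether it is tight. A request to open a facility can be broadcast together with the facility's identifier.

For broadcast algorithms, three levels suffice for a polynomial bound. We make the inputs of the top level public, so that its messages cost nothing to simulate. Let $t=\Gamma$ and $A_1,\dots,A_t\subseteq W\times[q]$. Define $I_3(A_1,\dots,A_t)$ as follows, with $\ell\in[t]$, $r\in[q]$, $a\in W$, $u\in U$ and $j\in J$.

| Level | Nodes | Opening cost | Cheap links to the level below |
|---|---|---|---|
| 3 | $(a,r)$ | $tM$ | to $(\ell,u,r)$ for every $\ell$, if $u\in U_a$ |
| 2 | $(\ell,u,r)$ | $0$ | to $(\ell,a,u)$, if $(a,r)\in A_\ell$ |
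| 1 | $(\ell,a,u)$ with $u\in U_a$ | $w$ | to $(\ell,j)$, if $j\in Y_{a,u}$ |
| 0 | $(\ell,j)$ | | |

**Lemma 7.1.** *If the sets $A_\ell$ have a common element, then $OPT\le2n$. If they are pairwise disjoint, then $LP\ge\Gamma n/2$.*

*Proof.* Here $n=tM$. If $(a,r)$ is a common element, open it, all of level 2, and all nodes $(\ell,a,u)$. Every client connects at no cost, and the total is $tM+tbw=2n$.

Suppose the sets are pairwise disjoint. Give the one-node chain $(a,r)$ the clients in $[t]\times K_a$. If $(a,r)\in A_\ell$, which holds for at most one $\ell$, also give it the clients in $\{\ell\}\times J$. It receives at most $tM/\Gamma+M=2tM/\Gamma$ clients.

A cheap route has the form $R=((\ell,a',u),(\ell,u,r),(a,r))$ with $(a',r)\in A_\ell$ and $u\in U_a\cap U_{a'}$. If $a'=a$, all clients that use it at no cost have already been given to $(a,r)$. If $a'\ne a$, set $Q(R)=\{\ell\}\times(Y_{a',u}\setminus K_a)$. This set contains the remaining such clients and has size at most $w/\Gamma$. Lemma 5.4 applies with $\kappa=2$. □

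**Theorem 7.2.** *In the broadcast model with $L=3$, every $N^\delta$-estimator needs $\Omega(N^{1/2-\varepsilon})$ rounds, even if only two levels have non-zero opening costs.*

*Proof.* Level 3 has $q^2$ nodes. The other levels together have $t(wq+qb+M)=O(qM^2)$ nodes. After choosing $D$ and padding as before, $N=O(q^2)$ and (2) holds. By Lemma 7.1, the estimator distinguishes the two cases of Fact 3.2 with $\nu=q^2$.

Player $\ell$ simulates the nodes on levels 0 to 2 whose first coordinate is $\ell$, and writes their messages on the blackboard. All random bits are taken from the shared string. The inputs of level 3 do not depend on the sets, so every player can compute the messages of level 3 from the blackboard. A round therefore costs $O(qM^2\log N)$ bits. Since $t\le M$, the number of rounds is
$$
\Omega\!\left(\frac{q}{M^3\log N}\right)=\Omega\!\left(\frac{N^{(1-3\eta)/2}}{\log N}\right)=\Omega(N^{1/2-\varepsilon}).\qquad\square
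$$

## 8. ONE LEVEL WITH OPENING COSTS

We now show that the two levels with opening costs in Theorems 5.6 and 7.2 cannot be reduced to one. The algorithm combines known tools: the nested loops of [16] and Cohen's size estimates [8]. Such estimates were used for dominating sets in graph squares in [3].

**Theorem 8.1.** *If all opening costs outside one level $V_s$ are zero, then an $O(\log^2N)$-approximation can be computed with high probability in $O(\log^3N)$ rounds, in either model.*

*Proof.* Open every facility outside $V_s$. The algorithm runs in phases with a threshold $\theta$. The threshold starts at $2^{-\lceil\log N\rceil}$ and doubles from phase to phase. The last phase is the first in which $\theta$ exceeds twice the largest cost. For $i\in V_s$, let $S_i$ be the set of currently unserved clients that have a route through $i$ on which every link costs at most $\theta$.

Each phase has steps with probabilities $\pi=2^{-\lceil\log N\rceil},\dots,\frac12,1$. In each step, every $i\in V_s$ first obtains an estimate $e_i\in[|S_i|/2,|S_i|]$. By [8], the minima over $S_i$ of $O(\log N)$ independent random rankings of the clients give such an estimate with high probability. These minima can be forwarded upwards over links of cost at most $\theta$ in $O(\log N)$ rounds. One bit forwarded downwards tells $i$ whether such links connect it to the top level.

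Facility $i$ is *active* if $\theta e_i\ge f_i$ has held in every step of the phase so far. Each active facility *fires* independently with probability $\pi$, which means that it opens and serves $S_i$.

Within a phase, $S_i$ only shrinks. A facility that is active in the last step fires. Hence, at the end of a phase, $\theta|S_i|\le2f_i$ for every $i\in V_s$. In particular, no client is unserved after the last phase.

The first phase costs nothing, since costs are integers and $\theta n<1$. Let $n_\theta$ clients be unserved at the start of a later phase, and fix an optimal solution. Each of these clients either pays more than $\theta/2$ for its optimal route, or lay in $S_i$ at the end of the previous phase for a facility $i$ that is open in the optimal solution. Such a set has at most $4f_i/\theta$ elements. Therefore $\theta n_\theta\le4\,OPT$.

A client served in this phase pays at most $L\theta$ for its route. A firing facility costs at most $\theta|S_i|$, so we charge $\theta$ to each client in $S_i$. Every client is charged in only one step.

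For an unserved client $j$, let $\mu$ be $\pi$ times the number of active facilities $i$ with $j\in S_i$. In the first step $\mu\le1$, and $\mu$ at most doubles from step to step. A step with $\mu\ge\gamma\ln N$ serves $j$ with probability at least $1-N^{-\gamma}$. For a large constant $\gamma$, we thus have $\mu\le2\gamma\ln N$ throughout, with high probability. By a Chernoff bound, every client is charged $O(\log N)$ times.

Each of the $O(\log N)$ phases therefore costs $O(\log N)\cdot OPT$. There are $O(\log^2N)$ steps of $O(\log N)$ rounds each. □

## 9. CONCLUSIONS

The trade-off of [16] does not extend to all constant-depth programs built from its two kinds of constraints. With four levels, and with six or more, a small polynomial ratio takes almost as long as solving the instance exactly at one node. Polynomial hardness appears as soon as two levels have opening costs and are separated by free relays.

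Our results give no lower bound for the one-level problem of [16], nor for two levels. In both cases the network is a single complete bipartite graph, and unicast lower bounds for clique-like networks are tied to circuit lower bounds [10]. The nearest open cases are two levels with broadcasts and three levels with unicast messages. It is also open how large the exponent $\delta$ can be made.
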